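# Sharp Thresholds for Bayesian Clustering of Many Curves by Local Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves can be clustered locally by giving each wavelet coefficient its own Dirichlet process prior. For a fixed number $N$ of curves, Suarez and Ghosal (2016) showed that the posterior identifies any finite collection of the resulting partitions as the known noise variance $\sigma^2/r$ tends to zero. We let $N$ grow with $r$ and determine the leading term of the log posterior probability of the true partitions, on any finite or infinite set of coefficients. The main assumptions are summable prior inclusion probabilities, boundedly many groups per coefficient, group values bounded by a multiple of the prior scale, and separation above the limit for exact recovery. When the concentration parameter and the group values are fixed, consistency in the product topology holds if and only if $(\log N)^3/r\to0$, and we find the limiting probability at the critical scale. For finite wavelet expansions we also obtain the necessary and sufficient condition for recovering all partitions at once. A suitably vanishing concentration parameter gives recovery down to the optimal separation constant.

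**Keywords:** Dirichlet process prior, wavelets, exact recovery, detection boundary.

## 1 Introduction

Curves in a sample often agree in some features and differ in others, and a single partition of the sample cannot describe this. Ray and Mallick (2006) clustered whole vectors of wavelet coefficients, while Petrone, Guindani, and Gelfand (2009) allowed different portions of a curve to join different clusters. Suarez and Ghosal (2016) placed independent Dirichlet process priors on the individual coefficients, which produces one partition for each coefficient. Their main theorem states that, with $N$ fixed curves and noise variance $\sigma^2/r\to0$, the posterior for this array of partitions is consistent in the product topology.

That theorem leaves two questions open. First, the number of curves may be large; their own EEG example has 500. Second, a neighborhood in the product topology constrains only finitely many partitions, so the theorem does not say whether the whole array is recovered.

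Work on Dirichlet process mixtures with a fixed noise level shows that a large $N$ matters. Miller and Harrison (2013, 2014) proved that the posterior for the number of clusters is inconsistent. Ascolani (2026) showed that this number has order $\log N$ when the concentration parameter is large enough, and that the extra clusters hold at most $N^{1/2+o(1)}$ observations. Ohn and Lin (2023) controlled the number of clusters by shrinking the concentration parameter. Ascolani, Lijoi, Rebaudo, and Zanella (2023) obtained consistency from a hyperprior, for completely separated kernels of bounded support. For frequentist procedures with a known number of Gaussian groups on the line, exact recovery becomes possible when the squared separation exceeds $8\log N$ times the noise variance (Chen and Yang, 2021; Ndaoud, 2022). We know of no earlier result that locates the noise level at which the Dirichlet process posterior itself starts to recover the partition.

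In this paper we locate it. Under the conditions of Section 5, the posterior probability of the true partitions is $e^{-\Lambda}+o_P(1)$ for an explicit $\Lambda$, built from the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). For a fixed concentration parameter and fixed group values, the threshold is $r\asymp(\log N)^3$. Recovery of the whole array can require a higher power of $\log N$, determined by the hyperparameters.

## 2 The Model

We observe $N\ge2$ functions in Gaussian white noise. In an orthonormal wavelet basis, the data $D_r$ are the independent variables

$$b_{jk}^{(i)}\sim N\big(\beta_{jk}^{(i)},\sigma^2/r\big),\qquad i=1,\dots,N,\quad j\ge0,\quad 0\le k<2^j. \tag{1}$$

As in Section 6 of Suarez and Ghosal (2016), $\sigma$ is known, the scaling coefficients are zero, $r\to\infty$, and

$$\|\boldsymbol f\|^2=\sum_{i,j,k}|\beta_{jk}^{(i)}|^2.$$

True values carry a subscript $0$. Both $N$ and the true functions may depend on $r$. An index $(j,k)$ is *active* if $\beta^{(i)}_{jk,0}\ne0$ for some $i$.

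## 3 Prior Distributions

The prior is that of Suarez and Ghosal (2016). Independently over $(j,k)$,

$$\beta^{(1)}_{jk},\dots,\beta^{(N)}_{jk}\mid G_{jk}\overset{\text{iid}}\sim G_{jk},\qquad G_{jk}\sim \mathrm{DP}\big(M,\ \pi_jN(0,\sigma^2\tau_j^2)+(1-\pi_j)\delta_0\big). \tag{2}$$

The hyperparameters follow Abramovich, Sapatinas, and Silverman (1998):

$$\tau_j^2=\nu_12^{-\gamma_1j},\qquad \pi_j=\min(1,\nu_22^{-\gamma_2j}). \tag{3}$$

We fix $\nu_1,\nu_2,\gamma_1>0$ and $\gamma_2>1$, so that $\sum_j2^j\pi_j<\infty$. The concentration parameter $M$ may depend on $r$.

Ties among the coefficients at $(j,k)$ define a partition $\mathcal P_{jk}$ of $\{1,\dots,N\}$, in which the set of zero coefficients is distinguished. We call the nonempty sets of the true partition $\mathfrak p_{jk,0}$ *blocks*, and those of a random partition *clusters*. For a set $I$ of indices, let

$$\Pi_r(I)=\Pi\big(\mathcal P_{jk}=\mathfrak p_{jk,0}\text{ for all }(j,k)\in I\mid D_r\big).$$

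Consistency in the product topology means that $\Pi_r(I)\to1$ in probability for every fixed finite $I$. We write $I_\infty$ for the set of all indices.

## 4 Prior Mass of Undetectable Clusters

Define

$$\kappa(x)=\begin{cases}1/2-x^2,&|x|\le1/2,\\ (1-|x|)^2,&1/2<|x|\le1,\\ 0,&|x|>1.\end{cases} \tag{4}$$

This function is 1-Lipschitz and has integral $1/2$. It is the detection boundary of Ingster (1997), solved for the number of signals. Among $n$ standard normal variables, a shift of size $x\sqrt{2\log n}$ becomes detectable when it affects about $n^{\kappa(x)}$ of them.

Let $\phi_s$ be the $N(0,s^2)$ density. For a block $B$ at level $j$, with size $n_B\ge2$ and true value $\beta_B$, put

$$\lambda_B=M\pi_j\log n_B\int\kappa\left(\frac{\sqrt r\,(x-\beta_B)}{\sigma\sqrt{2\log n_B}}\right)\phi_{\sigma\tau_j}(x)\,dx. \tag{5}$$

Set $\lambda_B=0$ if $n_B=1$, and let $\Lambda(I)$ be the sum of $\lambda_B$ over all blocks of all indices in $I$.

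To interpret (5), note that the prior odds of splitting a small cluster of size $s$ from $B$ are about $M\pi_j/s$. Summing these odds over the sizes and locations that the data cannot rule out gives approximately $\lambda_B$.

**Proposition 1.** *Suppose that $n_B\ge2$ and $|\beta_B|\le H\sigma\tau_j$. Then, with constants depending only on $H$,*

$$\lambda_B\asymp M\pi_j\log n_B\,\min\left\{1,\sqrt{\frac{\log n_B}{r\tau_j^2}}\right\}. \tag{6}$$

*If $j$ and $\beta_B$ are fixed and $\log n_B=o(r)$, then*

$$\lambda_B=(1+o(1))\,M\pi_j\sigma\,\phi_{\sigma\tau_j}(\beta_B)\,\frac{(\log n_B)^{3/2}}{\sqrt{2r}}. \tag{7}$$

*Proof.* We have $\frac14\mathbb 1_{[-1/2,1/2]}\le\kappa\le\mathbb 1_{[-1,1]}$. The density $\phi_{\sigma\tau_j}$ is at most $1/(\sigma\tau_j)$, and it is at least a constant multiple of this within distance $\sigma\tau_j$ of $\beta_B$. This gives (6). A change of variables and $\int\kappa=1/2$ give (7). □

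## 5 Convergence Results

The set $I$ may be infinite and may depend on $r$. We use the following conditions, in which $K,H,C_0$ are fixed.

**(A1)** At each $(j,k)\in I$, the true coefficients take at most $K$ values, all in $[-H\sigma\tau_j,H\sigma\tau_j]$. None of them is zero if $\pi_j=1$.

**(A2)** At each $(j,k)\in I$, distinct points of $\{0,\beta^{(1)}_{jk,0},\dots,\beta^{(N)}_{jk,0}\}$ are at least $\Delta=\Delta_r$ apart, where

$$\liminf_{r\to\infty}\frac{r\Delta^2}{\sigma^2\log N}>8\qquad\text{and}\qquad\frac{r\Delta^2}{\log r}\to\infty.$$

**(A3)** $r^{-C_0}\le M\le C_0$ for all large $r$.

The last part of (A1) only ensures that each true partition has positive prior probability. The block sizes are unrestricted. The two theorems below are proved in Appendix A.

**Theorem 1.** *Under (A1)–(A3),*

$$-\log\Pi_r(I)=(1+o_P(1))\,\Lambda(I)+o_P(1). \tag{8}$$

*In particular, $\Pi_r(I)=e^{-\Lambda(I)}+o_P(1)$, and $\Pi_r(I)\to1$ in probability if and only if $\Lambda(I)\to0$. If in addition $I$ is fixed and nonempty, $\log r=o(\log N)$, and $\liminf M\log N>0$, then the last term of (8) can be omitted.*

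The same quantity decides norm consistency.

**Theorem 2.** *Let $\gamma_1\ge1$, and assume (A1)–(A3) with $I=I_\infty$. For every fixed $\rho>0$,*

$$\Pi\big(\|\boldsymbol f-\boldsymbol f_0\|<\rho\mid D_r\big)=e^{-\Lambda(I_\infty)}+o_P(1).$$

*If $\Lambda(I_\infty)\to0$ and $Q$ is the total number of blocks with nonzero value, then $\Pi(\|\boldsymbol f-\boldsymbol f_0\|^2\le C_rQ/r\mid D_r)\to1$ in probability for every $C_r\to\infty$.*

Say that the truth has *fixed values* on $I$ if, at each index in $I$, the set of true values does not depend on $r$ and excludes zero when $\pi_j=1$. The number of curves taking each value may vary freely.

**Corollary 1.** *Let $M$ be fixed, let $I$ be fixed, finite and nonempty, and let the truth have fixed values on $I$. For an arbitrary sequence $N=N_r$, the following hold in probability.*

1. *$\Pi_r(I)\to1$ if and only if $(\log N)^3/r\to0$.*
2. *$\Pi_r(I)\to0$ if $(\log N)^3/r\to\infty$.*
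3. *If $(\log N)^3/r\to z\in(0,\infty)$ and $\log n_B/\log N\to\alpha_B$ for each block, then*

$$\Pi_r(I)\to\exp\Big\{-M\sigma\sqrt{z/2}\sum_{(j,k)\in I}\pi_j\sum_{B\in\mathfrak p_{jk,0}}\alpha_B^{3/2}\,\phi_{\sigma\tau_j}(\beta_B)\Big\}.$$

*Proof.* If $(\log N)^3/r$ is bounded, then (A1)–(A3) hold. Theorem 1 and (7) then give part 3. They also give part 1 in this case, since every index has a block of size at least $N/K$. Part 2, where (A2) may fail, is proved at the end of Appendix A. Passing to subsequences completes part 1. □

Corollary 1 needs no restriction on $\gamma_1$ or $\gamma_2$. Indeed, the posterior factorizes over indices, and any single pair $(\pi_j,\tau_j)$ can be obtained by adjusting $\nu_1$ and $\nu_2$. Taking $N$ fixed therefore recovers Theorem 2 of Suarez and Ghosal (2016) without its smoothness assumptions.

**Corollary 2.** *Let $M$ be fixed, and let the truth have fixed values on $I_\infty$, with finitely many active indices. Put $\vartheta=(\gamma_2-1)/\gamma_1$. Then $\Pi_r(I_\infty)\to1$ in probability if and only if $r/r_*(N)\to\infty$, where*

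$$r_*(N)=\begin{cases}(\log N)^3,&\vartheta>1/2,\\ (\log N)^3(\log\log N)^2,&\vartheta=1/2,\\ (\log N)^{1+1/\vartheta},&\vartheta<1/2.\end{cases}$$

*Proof.* Each side of the equivalence implies $(\log N)^3/r\to0$, the first by Corollary 1. So we may assume this, and then (A1)–(A3) hold. Put $x=(\log N)/r$. By (6),

$$\Lambda(I_\infty)\asymp\log N\sum_{j\ge0}2^{-(\gamma_2-1)j}\min\big(1,x^{1/2}2^{\gamma_1j/2}\big).$$

Split the sum where $2^{\gamma_1j}$ crosses $1/x$. It has order $x^{1/2}$, $x^{1/2}\log(1/x)$ and $x^\vartheta$ in the three cases. Theorem 1 gives the result. □

Shrinking $M$ removes these extra powers of $\log N$.

**Corollary 3.** *Under (A1)–(A3), if $M\log N\to0$, then $\Pi_r(I)\to1$ in probability.*

*Proof.* We have $\Lambda(I)\le KM\log N\sum_j2^j\pi_j\to0$. □

The constant 8 in (A2) cannot be lowered in Corollary 3, whatever prior is used. This is the usual lower bound for exact recovery. Draw the true coefficients at one index independently and uniformly from $\{0,\Delta\}$. The best rule finds the partition with probability $\Phi(\sqrt r\Delta/2\sigma)^N$, where $\Phi$ is the standard normal distribution function. This tends to zero if $N\to\infty$ and $\limsup r\Delta^2/(\sigma^2\log N)<8$, and a draw from a posterior is a particular randomized rule.

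## 6 Discussion

For fixed $M$ and fixed values, there is a range $\log N\ll r\ll(\log N)^3$ in which the groups at a coefficient are separated by wide gaps in the data, yet the true partition has vanishing posterior probability. Lemma 1 below shows that the posterior does not mix different groups in this range. It fails by splitting small clusters from them. Corollary 2 adds that, when $\gamma_2<1+\gamma_1/2$, most of the exponent $\Lambda(I_\infty)$ comes from fine levels at which every true coefficient is zero.

Conditions (A1) and (A2) allow only finitely many active indices in $I$ at each $r$, though their number may grow. For a truth with an infinite expansion, Theorem 1 applies to sets $I$ on which the separation holds. For the same reason, Theorem 2 complements the norm consistency theorem of Suarez and Ghosal (2016) and does not contain it. It uses their norm, which sums over the curves, and its negative part says nothing about the average error per curve. We have not treated an unknown $\sigma$ or an unbounded number of groups per coefficient.

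## Appendix A: Proofs

Lemma 1 reduces the problem to single blocks, and Lemma 2 gives a rough bound for every block. Lemmas 3 and 4 are quantitative forms of the two sides of the detection boundary. They yield the sharp estimate for large blocks in Lemma 5.

### A.1 Notation

We assume (A1)–(A3), and all statements are for large $r$. Positive constants $C,c$ may change between occurrences and do not depend on $r$, the index or the block.

Fix an index and multiply the data and the coefficients by $\sqrt r/\sigma$. The data become $X=\theta_0+Z$, with $Z$ standard normal in $\mathbb R^N$, and the parameter becomes $\theta$. Put

$$v=\sqrt r\,\tau_j,\quad g=\phi_v,\quad a=M\pi_j,\quad a_0=M(1-\pi_j),\quad d=\sqrt r\,\Delta/\sigma.$$

If there is a zero block, then $a/a_0\le C\pi_j$ and $a_0\ge r^{-C}$, since only finitely many $\pi_j$ exceed $1/2$. At an active index $d\le Hv$, so

$$\log N\le d^2\le Cv^2,\qquad \log r=o(d^2),\qquad 2^{\gamma_1j}\le Cr/d^2,\qquad a\ge r^{-C}. \tag{9}$$

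In particular, active indices have $j\le C\log r$, and there are at most $r^C$ of them.

Write $x^{(n)}=x(x+1)\cdots(x+n-1)$ and $L_u(z)=\exp(\langle u,z\rangle-|u|^2/2)$. For a vector $u$, let $\bar u$ be its mean and $\tilde u=u-\bar u\mathbf 1$. With $G^*(dx)=a_0\delta_0(dx)+ag(x)dx$, the urn scheme of Blackwell and MacQueen (1973) shows that the posterior is proportional to $L_{\theta-\theta_0}(Z)\Gamma(d\theta)$, where

$$\Gamma(d\theta)=\prod_i\Big(G^*+\sum_{i'<i}\delta_{\theta_{i'}}\Big)(d\theta_i).$$

A zero cluster $A_0$, together with clusters $A_1,\dots,A_m$ at locations $x_1,\dots,x_m$, has $\Gamma$-weight

$$a_0^{(|A_0|)}\prod_{q=1}^m a\,(|A_q|-1)!\,g(x_q)\,dx_q.$$

Consider a block $B$ of size $n$ with rescaled value $\mu$, and put $\ell=\log n$. When one block is under discussion, all vectors are restricted to it. Let $\Gamma_B$ be the analogue of $\Gamma$ on $\mathbb R^B$, with $a_0$ replaced by $0$ if $\mu\ne0$. Call $\theta\in\mathbb R^B$ *unsplit* if it is zero (when $\mu=0$) or constant (when $\mu\neq0$). Define

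$$U_B=\int_{\text{unsplit}}L_{\theta-\mu\mathbf 1}(Z)\,\Gamma_B(d\theta),\qquad R_B[\Theta]=\frac1{U_B}\int_\Theta L_{\theta-\mu\mathbf 1}(Z)\,\Gamma_B(d\theta),$$

and $R_B=R_B[\mathbb R^B]$. Let $V_B=(\mu-d/2,\mu+d/2)$ at an active index and $V_B=\mathbb R$ otherwise. Put $R_B^V=R_B[\{\text{unsplit}\}\cup V_B^n]$, so that $1\le R_B^V\le R_B$.

The true partition has weight $\prod_BU_B$, and the partitions obtained by splitting its blocks have total weight $\prod_BU_BR_B$. Hence

$$\Pi(\mathcal P_{jk}=\mathfrak p_{jk,0}\mid X)\prod_BR_B\le1, \tag{10}$$

with equality at an inactive index.

Under the probability measure $R_B[\cdot]/R_B$, given the partition, the location of a nonzero cluster $A$ is normal with variance at most 1 and mean $|A|v^2(\mu+\bar Z_A)/(1+|A|v^2)$. Since $|\mu|/(1+v^2)\le1$, we have the following fact.

**(L)** If $t\ge1$ and $\max_{i\in B}|Z_i|\le t$, then these means are within $t+1$ of $\mu$. Given any partition, all locations are therefore within $3t$ of $\mu$ with probability at least $1-ne^{-t^2/2}$.

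### A.2 Reduction to single blocks

Let $B(i)$ be the block containing $i$, and let $\mathcal V=\{\theta_i\in V_{B(i)}\text{ for all }i\}$.

**Lemma 1.** *With probability tending to one, at all active indices in $I$ simultaneously, $\Pi(\mathcal V^c\mid X)\le e^{-cd^2}$ and*

$$-\log\Pi(\mathcal P_{jk}=\mathfrak p_{jk,0}\mid X)=\sum_B\log R_B^V+O(e^{-cd^2}).$$

*Proof.* By (A2), we can fix $c_0\in(0,1)$ such that $t=(1-c_0)d/2$ satisfies $t^2/2\ge(1+c_0)\log N$. Put $\delta=c_0d/2$ and $E=\{\max_i|Z_i|\le t\}$. Then $P(E^c)\le e^{-cd^2}$.

Let $p_B(x)=P(|x+Z_1-\mu_B|\le t)$. The windows $[\mu_B-t,\mu_B+t]$ are disjoint, so $\bar p=1-\sum_Bp_B\ge0$. Put $T=\sum_i\bar p(\theta_i)$, and let $m$ be the number of nonzero clusters. We first bound $m+T$ under the posterior.

The measure $\Gamma'=e^m\Gamma$ is $\Gamma$ with $a$ replaced by $ea$. Its mass is $(a_0+ea)^{(N)}\le N!N^C$, and after normalization it is a mixture of product measures $G^N$. For every probability measure $G$,

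$$\sum_B\int p_Be^{\bar p}\,dG=\int(1-\bar p)e^{\bar p}\,dG\le1.$$

The multinomial theorem therefore gives $\prod_B(\int p_Be^{\bar p}dG)^{n_B}\le\prod_Bn_B!/N!$. Consequently,

$$\mathrm E\Big[\mathbb 1_E\int e^{m+T}L_{\theta-\theta_0}(Z)\,d\Gamma\Big]=\int\prod_ip_{B(i)}(\theta_i)e^{\bar p(\theta_i)}\,d\Gamma'\le N^C\prod_Bn_B!.$$

A zero block has $U_B\ge a_0(n-1)!$. For a nonzero block, integrating over displacements $h$ with $|h|\le n^{-1/2}$ and $h\bar Z\ge0$ gives $U_B\ge ca(n-1)!/(v\sqrt n)$. The posterior normalizing constant is thus at least $(Nr)^{-C}\prod_Bn_B!$. By (9), for some constant $C_1$,

$$\mathrm E\big[\mathbb 1_E\,\mathrm E_\Pi(e^{m+T}\mid X)\big]\le e^{C_1d^2}.$$

Since $(1+y)^2\le Cd^4+Ce^{y-C_1d^2}$ for $y\ge0$, it follows that

$$\mathrm E\big[\mathbb 1_E\,\mathrm E_\Pi\{(M+T)m\mid X\}\big]\le Cd^4. \tag{11}$$

Let $y$ be an endpoint of some $V_B$. The interval $[y-1,y+1]$ meets no window, so for all $x$,

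$$\bar p(x)\ge\int_{-1}^1\phi_1(y-x+z)\,dz\ge\phi_1(y-x).$$

On $E$, if $x\notin V_{B(i)}$, an endpoint $y$ lies between $X_i$ and $x$ with $|y-X_i|\ge\delta$. Hence $\phi_1(X_i-x)\le e^{-\delta^2/2}\bar p(x)$.

Given the other coordinates $\theta_{-i}$, the posterior law of $\theta_i$ is proportional to $\phi_1(X_i-x)(G^*+\sum_{i'\ne i}\delta_{\theta_{i'}})(dx)$. On $E$, the part that makes $\{i\}$ a new nonzero cluster has mass $a\phi_{\sqrt{1+v^2}}(X_i)\ge r^{-C}$, because $|X_i|\le Cv$. Therefore

$$\Pi(\theta_i\notin V_{B(i)}\mid\theta_{-i},X)\le r^Ce^{-\delta^2/2}\Big(M+\sum_{i'\ne i}\bar p(\theta_{i'})\Big)\Pi(\{i\}\text{ is a nonzero cluster}\mid\theta_{-i},X).$$

Integrate, sum over $i$, and apply (11). This gives

$$\mathrm E\,\Pi(\mathcal V^c\mid X)\le P(E^c)+r^Cd^4e^{-\delta^2/2}\le e^{-cd^2}.$$

Markov's inequality and a union bound over at most $r^C$ indices prove the first claim.

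The intervals $V_B$ are disjoint, and only that of a zero block contains $0$. So $\Gamma$ factorizes on $\mathcal V$, and

$$\Pi(\mathcal V\mid X)=\Pi(\mathcal P_{jk}=\mathfrak p_{jk,0}\mid X)\prod_BR_B[V_B^{n_B}].$$

On $E$, the bound on the means in (L) gives $0\le R_B^V-R_B[V_B^{n_B}]\le e^{-(\delta-1)^2/2}$. The second claim follows. □

### A.3 A representation and a rough bound

A *configuration* $\omega$ of a block consists of a subset $A_0$, a partition $A_1,\dots,A_m$ of the remaining points, and displacements $h_1,\dots,h_m$. Let $u=u(\omega)$ equal $0$ on $A_0$ and $h_q$ on $A_q$. For $\alpha>0$ and a measure $\nu$ on $\mathbb R$, define

$$W_{\alpha,\nu}(d\omega)=\frac{\alpha^{(|A_0|)}}{\alpha^{(n)}}\prod_{q=1}^m(|A_q|-1)!\,\nu(dh_q).$$

If $\nu$ has finite mass $|\nu|$, the urn scheme shows that the total mass is

$$\frac{(\alpha+|\nu|)^{(n)}}{\alpha^{(n)}}\le(1+|\nu|/\alpha)\,e^{|\nu|(1+\ell)}. \tag{12}$$

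Counting the sets of given sizes $s_q=|A_q|$ gives another description. Each ordered list $(s_q,h_q)_{q\le m}$ with $s=\sum_q s_q\le n$ receives weight

$$\frac{\varrho(s)}{m!}\prod_{q=1}^m\frac{\nu(dh_q)}{s_q},\qquad \varrho(s)=\prod_{i=n-s}^{n-1}\frac{i+1}{i+\alpha}, \tag{13}$$

and disjoint sets of these sizes are then placed uniformly at random. Similar expansions in the cluster sizes are used by Miller and Harrison (2014) and Ascolani et al. (2023). We have $\varrho\equiv1$ for $\alpha=1$, and $\varrho(s)=1+O(n^{-1/4})$ for $\alpha\le C$ and $s\le n^{3/4}$.

From now on let $\nu(dh)=ag(\mu+h)dh$ and $\kappa_n(h)=\kappa(h/\sqrt{2\ell})$. Write $W=W_{\alpha,\nu}$, with $\alpha=a_0$ if $\mu=0$ and $\alpha=1$ otherwise. For $n\ge2$, (5) and (6) give

$$\lambda_B=\ell\int\kappa_n\,d\nu,\qquad \ell\,\nu([-12\sqrt\ell,12\sqrt\ell])\le C\lambda_B. \tag{14}$$

If $\mu=0$, then $\theta=u$ and $R_B=\int L_u(Z)\,dW$.

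If $\mu\ne0$, mark a uniformly chosen point of $B$. Let $A_0$ be its cluster and $y$ its location, so that $\theta=y\mathbf 1+u$. Marking changes the factor $(|A_0|-1)!$ into $|A_0|!/n$. Also,

$$L_{\theta-\mu\mathbf 1}(Z)=L_{\tilde u}(Z)\,e^{n\bar Z^2/2}\,e^{-n(y+\bar u-\bar X)^2/2}.$$

Integrating over $y$ yields

$$R_B=\int_{A_0\ne\emptyset}L_{\tilde u}(Z)\,\chi\,dW,\qquad \chi=\frac{\mathrm E_\xi\big[g(Y)\prod_qg(Y+h_q)\big]}{\mathrm E_\xi\big[g(\bar X+\xi/\sqrt n)\big]\prod_qg(\mu+h_q)}, \tag{15}$$

where $\xi$ is an independent standard normal variable and $Y=\bar X-\bar u+\xi/\sqrt n$. To obtain $R_B[\Theta]$, insert $\mathbb 1\{Y\mathbf 1+u\in\Theta\}$ in the numerator of $\chi$.

The following two estimates use only $v\ge1$ and $|\mu|\le Hv$.

**(B1)** If $|\bar Z|\le v$, then $\chi\,dW\le C\,dW_{1,\bar\nu}$, where $\bar\nu(dh)=(a/v)dh$. Indeed, $g\le1/v$, and the expectation in the denominator is at least $c/v$.

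**(B2)** If $m\le\ell^2$, $\max_q|h_q|\le12\sqrt\ell$ and $|\bar Z|+|\bar u|\le n^{-c}$, then $\chi=1+O(n^{-c'})$ for some $c'>0$. This remains true if the numerator is restricted to $|\xi|\le\ell$. To see this, apply to each factor the bounds

$$-C\sqrt\ell\,|z|-z^2/2\le\log\frac{g(x+z)}{g(x)}\le C\sqrt\ell\,|z|,\qquad |x-\mu|\le12\sqrt\ell.$$

**Lemma 2.** *For a block at level $j$, let $t=2\sqrt{\log(nr)+j}$ and $t'=2\sqrt{\log r+j}$. There is an event $E_B$ with $P(E_B^c)\le2r^{-2}e^{-2j}$ such that*

$$\mathrm E[\mathbb 1_{E_B}\log R_B]\le Ca(1+\ell)\min(1,t/v)+C\pi_j\min(1,t'/v).$$

*Proof.* Take $E_B=\{\max_i|Z_i|\le t,\ \sqrt n|\bar Z|\le t'\}$, which has the stated probability. On $E_B$, by (L), restricting the locations to within $3t$ of $\mu$ keeps at least half the weight of each partition.

Suppose that $\mu\ne0$. By (9), $t'\le v$ and $t\le Cv$. The restriction implies $|h_q|\le6t$. Since $\mathrm EL_{\tilde u}=1$, (B1) and (12) give

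$$\mathrm E[\mathbb 1_{E_B}(R_B-1)]\le C\big(e^{Ca(1+\ell)t/v}-1\big).$$

Suppose that $\mu=0$. The partition with $A_0=\emptyset$ and $m=1$ contributes at most

$$(a/a_0)\,P\big(|N(0,1+nv^2)|\le t'\big)\le C\pi_j\min(1,t'/v)$$

to the same expectation. For the other partitions, restrict $\nu$ to $[-3t,3t]$, where its mass is $x\le a\min(1,3t/v)$. The unsplit configuration has mass 1. The partition just treated has mass

$$\frac{x}{a_0}\prod_{i=1}^{n-1}\frac{i}{i+a_0}\ge\frac x{a_0}-x(1+\ell).$$

Subtracting both from (12), and using $x/a_0\le C$, leaves at most $C(e^{x(1+\ell)}-1)$.

In both cases, the result follows from Jensen's inequality and the bound $1+C(e^y-1)+z\le e^{Cy+z}$, valid for $C\ge1$ and $y,z\ge0$. □

There are at most $K2^j$ blocks at level $j$, so all the events $E_B$ hold together with probability tending to one.

### A.4 The detection boundary

Fix $\epsilon\in(0,1/4)$ and let $n$ be large. From here on, $c$ and the meaning of "large" may depend on $\epsilon$, but the constant in a term $C\epsilon$ does not. Lemma 3 uses Ingster's truncated second moment method. Lemma 4 uses exceedance counts, as in higher criticism (Donoho and Jin, 2004). We give proofs because we need uniform error rates.

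**Lemma 3.** *Let $m\le\ell^2$ and $1\le s_q\le n^{\kappa_n(h_q)-\epsilon}$ for $q\le m$. Let $\bar L$ be the average of $L_u(Z)$ over all placements of disjoint sets of sizes $s_q$. Then $\mathrm E|\bar L-1|\le3\ell^2n^{-\epsilon/2}$. The same holds with $L_{\tilde u}$ in place of $L_u$.*

*Proof.* First place one set $A$ of size $s$ among $n'\in[n/2,n]$ coordinates. By symmetry, take $h=xt$ with $t=\sqrt{2\ell}$ and $0\le x<1$. Let $L'$ be the average of $\prod_{i\in A}L_h(Z_i)\mathbb 1\{Z_i\le t\}$. Since $\kappa(x)\le(1-x)^2$,

$$\mathrm E(\bar L-L')\le sP(Z_1>t-h)\le n^{-\epsilon}.$$

Moreover,

$$\mathrm E[L_h(Z_1)^2\mathbb 1\{Z_1\le t\}]=e^{h^2}\Phi(t-2h)\le n^{2x^2-(2x-1)_+^2}=n^{1-2\kappa(x)}=:b.$$

For independent placements $A,A'$, expand $b^{|A\cap A'|}$ in powers of $b-1$ and use $P(S\subset A')\le(s/n')^{|S|}$ for $S\subset A$. This gives

$$\mathrm EL'^2\le \mathrm Eb^{|A\cap A'|}\le\{1+(b-1)s/n'\}^s\le\exp(2n^{-2\epsilon}).$$

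Thus $\mathrm E(L'-1)^2\le4n^{-\epsilon}$, and $\mathrm E|\bar L-1|\le3n^{-\epsilon/2}$.

In general, $\mathrm E|\bar L-1|$ is the $L_1$-distance between the laws of $Z+u$ and $Z$. Add the sets one at a time. Given the earlier placements, at least $n-\ell^2\sqrt n\ge n/2$ coordinates remain, so each step changes the law by at most $3n^{-\epsilon/2}$. The last assertion follows from $L_{\tilde u}(Z)=\mathrm E[L_u(Z)\mid\tilde Z]$. □

Put $y_0=n^{-\epsilon/10}$. Call $w\in\mathbb R^n$ *faint* if

$$\#\{i:|w_i|\ge y\}\le n^{\kappa_n(y)+\epsilon}\qquad\text{for all }y\ge y_0.$$

**Lemma 4.** *There is a set $\mathcal F\subset\mathbb R^n$ such that, for both $Z^*=Z$ and $Z^*=\tilde Z$, and for every $w$ that is not faint,*

$$P(Z^*\notin\mathcal F)\le e^{-n^c},\qquad P(Z^*+w\in\mathcal F)\le e^{-n^c}.$$

*Proof.* For integers $1\le t\le\sqrt{2\ell}$, let $S_t(z)=\#\{i:|z_i|>t\}$ and $e_t=\sqrt n\,e^{-t^2/4}\ge1$. Write $\Psi(t)=P(|Z_1|>t)$, so that $n\Psi(t)\le e_t^2$. Define

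$$\mathcal F=\{z:S_t(z)\le n\Psi(t)+2n^{\epsilon/4}e_t\text{ for all these }t\}.$$

Let $\zeta=n^{-1/2+\epsilon/10}$. Outside an event of probability $e^{-n^c}$ we have $|\bar Z|\le\zeta$, and hence

$$S_t(Z^*)\le S_{t-\zeta}(Z),\qquad S_t(Z^*+w)\ge S_{t+\zeta}(Z+w).$$

Also $n|\Psi(t\pm\zeta)-\Psi(t)|\le Cn^{\epsilon/10}e_t$. The binomial variable $S_{t-\zeta}(Z)$ has variance at most $Ce_t^2$, so Bernstein's inequality and a union bound give the first claim.

If $w$ is not faint, more than $n^{\kappa(x)+\epsilon}$ of its entries have modulus at least $y=x\sqrt{2\ell}\ge y_0$, and we may take $x\le1$. Let $x'=\min(2x,1)$, and choose an admissible integer $t$ within 1 of $x'\sqrt{2\ell}$. The probability $P(|Z_i+w_i|>t+\zeta)$ increases with $|w_i|$. For the entries just mentioned, it exceeds $\Psi(t+\zeta)$ by at least

$$\int_{y-y_0/2}^y\phi_1(t+\zeta-z)\big(1-e^{-2(t+\zeta)z}\big)dz\ge n^{-(x'-x)^2-\epsilon/5-o(1)}.$$

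Now $\kappa(x)-(x'-x)^2=(1-x'^2)/2$ and $e_t=n^{(1-x'^2)/2+o(1)}$. Hence $S_{t+\zeta}(Z+w)$ has mean $n\Psi(t)+b$ with $b\ge n^{\epsilon/2}e_t$. By the Chernoff bound, it falls $b/2$ below its mean with probability at most $\exp\{-b^2/(8e_t^2+8b)\}\le e^{-n^c}$. This proves the second claim. □

### A.5 Large blocks

Let $\Theta=\{\max_i|\theta_i-\mu|\le6\sqrt\ell\}$. For the fixed radius $\rho$ of Theorem 2, put

$$R_B^*=R_B\big[\{\text{unsplit}\}\cup\big(\Theta\cap\{|\theta-\mu\mathbf 1|^2\le r\rho^2/\sigma^2\}\big)\big].$$

**Lemma 5.** *Suppose that $\log r=o(\log N)$ and $J=o(\log N)$. For every block with $j\le J$ and $n\ge N^\epsilon$, there is an event $F_B\subset\{\max_i|Z_i|\le2\sqrt\ell\}$ with $P(F_B^c)\le n^{-c}$ such that*

1. *$\log R_B^V\ge(1-C\epsilon)\lambda_B$ on $F_B$;*
2. *$\mathrm E[\mathbb 1_{F_B}\log R_B]\le(1+C\epsilon)\lambda_B$;*
3. *$\mathrm E[\mathbb 1_{F_B}\log R^*_B]\le C\epsilon\lambda_B$.*

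*Proof.* Uniformly over these blocks, the logarithms of $a$, $v$, $\alpha$ and $\lambda_B$ are $o(\ell)$ in absolute value. In particular, errors of order $n^{-c}$ are $o(\lambda_B)$.

*Part 1.* Let $\Omega^-$ consist of the configurations that satisfy the conditions of Lemma 3, including the one with $m=0$. Put

$$\lambda^-=\int\sum_{1\le s\le n^{\kappa_n(h)-\epsilon}}\frac1s\ \nu(dh).$$

By (14), $(1-C\epsilon)\lambda_B\le\lambda^-\le C\ell$. At most $\ell^2\sqrt n$ points are displaced on $\Omega^-$, so (13) gives

$$W(\Omega^-)=(1+O(n^{-1/4}))\sum_{m\le\ell^2}\frac{(\lambda^-)^m}{m!}=(1+O(n^{-1/4}))\,e^{\lambda^-}.$$

By Lemma 3 and Markov's inequality, with probability at least $1-n^{-c}$,

$$\min\Big\{\int_{\Omega^-}L_u\,dW,\ \int_{\Omega^-}L_{\tilde u}\,dW\Big\}\ge(1-n^{-c})\,e^{\lambda^-}. \tag{16}$$

Let $F_B$ be the event that (16) holds, $|\bar Z|\le n^{-1/4}$, $\max_i|Z_i|\le2\sqrt\ell$, and $Z,\tilde Z\in\mathcal F$. Then $P(F_B^c)\le n^{-c}$.

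On $\Omega^-$ we have $|h_q|<\sqrt{2\ell}$ and $|\bar u|\le n^{-1/4}$. If $\mu\ne0$, restrict (15) to $|\xi|\le\ell$ and apply (B2). Whether or not $\mu=0$, all locations are then within $\sqrt{2\ell}+1$ of $\mu$, and hence in $V_B$ by (A2). Thus $\log R_B^V\ge\lambda^--O(n^{-c})$ on $F_B$.

*Part 2.* On $F_B$, (L) gives $R_B\le(1-1/n)^{-1}R_B[\Theta]$. On $\Theta$, all $|h_q|\le12\sqrt\ell$. Put $w=\theta=u$ if $\mu=0$, and $w=\tilde\theta=\tilde u$ otherwise.

With displacements restricted to this range, $W$ has mass at most $n^C$ by (12). When $\mu\ne0$, so does $W_{1,\bar\nu}$, because $\sqrt\ell\le Cv$. A change of measure gives

$$\mathrm E[\mathbb 1\{Z\in\mathcal F\}L_u]=P(Z+u\in\mathcal F),\qquad \mathrm E[\mathbb 1\{\tilde Z\in\mathcal F\}L_{\tilde u}]=P(\tilde Z+\tilde u\in\mathcal F).$$

By (B1) and Lemma 4, the vectors $w$ that are not faint contribute at most $n^Ce^{-n^c}$ to $\mathrm E[\mathbb 1_{F_B}R_B[\Theta]]$. When $\mu\ne0$, (B1) and (13) also show that configurations with $m>\ell^2$ contribute at most $C\sum_{m>\ell^2}(C\ell)^m/m!\le1/n$. We discard both parts.

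A faint $w$ has at most $n^{3/4}$ entries of modulus at least $y_0$. If $\mu\ne0$, its entry at the uniformly marked point is $-\bar u$. We may therefore impose $|\bar u|<y_0$ in (15) at the cost of a factor $(1-n^{-1/4})^{-1}$. Then $\chi=1+O(n^{-c})$ by (B2).

In either case, a cluster with $|h_q|\ge2y_0$ now has $|w_i|\ge|h_q|-y_0\ge y_0$ at all its points. Since $w$ is faint and $\kappa$ is Lipschitz, its size is at most $n^{\kappa_n(h_q)+2\epsilon}$. All such clusters together hold at most $n^{3/4}$ points. Let $\Omega^+$ be the set of configurations with these two properties and with all $|h_q|\le12\sqrt\ell$. We have shown that

$$\mathrm E[\mathbb 1_{F_B}R_B]\le(1+O(n^{-c}))\,W(\Omega^+)+O(1/n).$$

To bound $W(\Omega^+)$, fix the clusters with $|h_q|\ge2y_0$, of total size $s$. Summing over $A_0$ and the remaining clusters replaces $\alpha^{(n-s)}$ by $(\alpha+\nu_0)^{(n-s)}$, where $\nu_0=\nu((-2y_0,2y_0))\le4y_0a/v$. By (12), this is a factor $1+O(n^{-c})$. Then (13) and (14) give $W(\Omega^+)\le(1+O(n^{-c}))e^{\lambda^+}$, with

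$$\lambda^+=\int_{|h|\le12\sqrt\ell}\{1+\ell(\kappa_n(h)+2\epsilon)\}\,\nu(dh)\le(1+C\epsilon)\lambda_B.$$

By Jensen's inequality,

$$\mathrm E[\mathbb 1_{F_B}\log R_B]\le\log\mathrm E[\mathbb 1_{F_B}R_B+\mathbb 1_{F_B^c}]\le\lambda^++O(n^{-c}).$$

*Part 3.* On $F_B$, unsplit vectors outside $\Theta$ contribute at most $1/n$ to $R_B^*$. All the other vectors counted by $R_B^*$ lie in $\Theta$ and satisfy $|w|^2\le r\rho^2/\sigma^2=n^{o(1)}$. Repeat the proof of part 2. A cluster on which $|w_i|\ge y_0$ now has size at most $|w|^2/y_0^2\le n^\epsilon$. So $\lambda^+$ can be replaced by $(1+\epsilon\ell)\,\nu([-12\sqrt\ell,12\sqrt\ell])\le C\epsilon\lambda_B$. □

### A.6 Proofs of the main results

*Proof of Theorem 1.* Write $\Lambda=\Lambda(I)$ and $\mathcal L=\sum_B\log R_B^V$, where the sum runs over all blocks of all indices in $I$. The posterior is a product over indices. By Lemma 1, with probability tending to one, $-\log\Pi_r(I)$ differs from $\mathcal L$ by at most $r^Ce^{-cd^2}$. This is smaller than every power of $1/r$, and the difference is zero if no index in $I$ is active.

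Choose $p\in(0,1/2]$ with $p\gamma_1<\gamma_2-1$, and put

$$\Xi=M\log N\,\big(\min\{1,\log(Nr)/r\}\big)^p.$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $\Xi\to0$.* We have $\min(1,x)\le x^{2p}$ for $x\ge0$, and $\sum_j2^j\pi_j\tau_j^{-2p}(1+j)^p<\infty$. So (6) and Lemma 2 give

$$\Lambda+\sum_B\mathrm E[\mathbb 1_{E_B}\log R_B]\le C\Xi+C\big(r^{-1}\log r\big)^p\to0.$$

Thus $\Lambda\to0$ and $\mathcal L\to0$ in probability, which proves (8).

*Case 2: $\Xi\ge c$.* Since $M$ is bounded, $\log N$ is at least a positive power of $r$. Therefore

$$\log r=o(\log N),\qquad M\log N\ge c. \tag{17}$$

We use only (17), so the argument also covers the last assertion of the theorem. Put $\eta_r=1$ for (8), and $\eta_r=\Lambda$ for the last assertion. In the latter situation, (6) at one fixed index gives $\eta_r\ge r^{-C}$. In both situations, the error from Lemma 1 is $o(\eta_r)$, and we can choose $J=o(\log N)$ such that

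$$2^{-(\gamma_2-1)J}\log N=o(\eta_r).$$

Fix a small $\epsilon>0$ and divide the blocks into three classes.

First, take the blocks with $j>J$. By (6) and Lemma 2, the sums of $\lambda_B$ and of $\mathrm E[\mathbb 1_{E_B}\log R_B]$ over these blocks are $o(\eta_r)$.

Second, take the blocks with $j\le J$ and $n<N^\epsilon$. These occur only at active indices, where $j\le C\log r$ and $\sqrt{\log N}\le Cv$. By (17), $\pi_j\le Ca\log N$. So (6) and Lemma 2 bound both $\lambda_B$ and $\mathrm E[\mathbb 1_{E_B}\log R_B]$ by $C\epsilon a(\log N)^{3/2}/v$. The largest block at the same index has size at least $N/K$, and it contributes at least a fixed multiple of $a(\log N)^{3/2}/v$ to $\Lambda$. Both sums over this class are therefore at most $C\epsilon\Lambda$.

Call the remaining blocks *large*. There are at most $K2^{J+1}=N^{o(1)}$ of them, so all their events $F_B$ from Lemma 5 hold together with probability tending to one.

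Let $F$ be the intersection of these events and all the $E_B$. Then $P(F)\to1$, and

$$\mathcal L\ge(1-C\epsilon)\Lambda-o(\eta_r)\ \text{ on }F,\qquad \mathrm E[\mathbb 1_F\mathcal L]\le(1+C\epsilon)\Lambda+o(\eta_r).$$

Together these imply $\mathrm E[\mathbb 1_F|\mathcal L-\Lambda|]\le(C\epsilon+o(1))\Lambda+o(\eta_r)$. Since $\epsilon$ is arbitrary, Markov's inequality gives $|\mathcal L-\Lambda|=o_P(\Lambda+\eta_r)$. □

*Proof of Theorem 2.* Condition on all the true partitions. A zero block contributes no error. For a nonzero block, normal conjugacy gives

$$\mathrm E\,\mathrm E_\Pi\big(|\theta-\mu\mathbf 1|^2\mid X,\ \mathcal P_{jk}=\mathfrak p_{jk,0}\big)\le2+\frac{n\mu^2}{(1+nv^2)^2}\le2+H^2.$$

The expected conditional posterior mean of $\|\boldsymbol f-\boldsymbol f_0\|^2$ is thus at most $(2+H^2)\sigma^2Q/r$. With Theorem 1 and Markov's inequality, this proves the rate statement. By (9) and $\gamma_1\ge1$, we have $Q\le C(r/d^2)^{1/\gamma_1}=o(r)$. So the ball of radius $\rho$ has posterior probability at least $e^{-\Lambda}-o_P(1)$.

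The matching upper bound is trivial in Case 1 above. In Case 2, use the same classes of blocks, with $\eta_r=1$. On the ball, every block satisfies $|\theta-\mu\mathbf 1|^2\le r\rho^2/\sigma^2$. Intersect the ball with $\mathcal V$ at each active index, and use the factorization on $\mathcal V$ together with (10) and Lemma 1. This gives

$$\Pi(\|\boldsymbol f-\boldsymbol f_0\|<\rho\mid D_r)\le\prod_{B\text{ large}}\frac{R_B[\,|\theta-\mu\mathbf 1|^2\le r\rho^2/\sigma^2\,]}{R_B}+o_P(1).$$

On $F$, (L) shows that each factor is at most $\min(1,R_B^*/R_B+1/n_B)$. Since $\sum_{B\text{ large}}1/n_B\to0$, the product is at most $\prod_{B\text{ large}}R_B^*/R_B+o(1)$.

Parts 1 and 3 of Lemma 5 and Markov's inequality show that, with probability at least $1-C\sqrt\epsilon-o(1)$,

$$\sum_{B\text{ large}}\log(R_B/R_B^*)\ge(1-C\sqrt\epsilon)\Lambda-o(1).$$

Finally, $\sup_{x\ge0}\{e^{-(1-\delta)x}-e^{-x}\}\to0$ as $\delta\downarrow0$. Letting $\epsilon\downarrow0$ completes the proof. □

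*Proof of Corollary 1, part 2.* Here (A1) and (A3) hold, and $\log r=o(\log N)$. Let $B$ be a largest block at one index of $I$, so that $n\ge N/K$. By (10), $\Pi_r(I)\le1/R_B$.

The proof of part 1 of Lemma 5 uses (A2) only to ensure $v\ge1$ and to place the locations in $V_B$. The first holds because $j$ is fixed. The second is not needed for a lower bound on $R_B$. Hence, with probability tending to one,

$$\log R_B\ge\lambda_B/2\ge c\min\big\{\log N,\ (\log N)^{3/2}/\sqrt r\big\}\to\infty.\qquad\square$$
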